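# Spurious Stationary Points of Generalized Fischer–Burmeister Merit Functions over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functions $(\sum_i|a_ix+b_iy|^p)^{1/p}-x-y$, where $p>1$ and $a,b$ are linearly independent unit vectors in the $p$-norm. Each is shown to be a complementarity function on every symmetric cone, which answers a question of Hu, Huang and Lu. The main result concerns the methods built on these functions. For $p<2$ it assumes that a positive multiple of $|y|^p$ is among the summands, as in the usual generalized Fischer–Burmeister families. If the cone has an irreducible factor of rank at least three, then stationary points of the merit function are solutions for all monotone problems if and only if $p=2$. For every other $p$, some smooth strongly convex program produces a strict local minimizer that is not a solution. On second-order cones of dimension at least three, we obtain the same failure for $p<3/2$ and for $p>1+\sqrt3$. On every nonpolyhedral symmetric cone, $p=2$ is the only exponent that guarantees nonsingular Jacobians for strongly monotone problems.

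**Key words:** *symmetric cone, second-order cone, complementarity function, merit function, stationary point*

**Mathematics Subject Classification:** *90C33, 90C26, 17C20*

## 1 Introduction

Complementarity problems over cones include the optimality systems of nonlinear, second-order cone and semidefinite programs. Let $V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:V\to V$ be continuously differentiable. We consider the problem of finding $x\in V$ with

$$x\succeq0,\qquad F(x)\succeq0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$

**Definition 1.1.** A map $\phi:V\times V\to V$ is a *C-function* if its zeros are exactly the pairs with $x\succeq0$, $y\succeq0$, $\langle x,y\rangle=0$. We write

$$\psi:=\tfrac12\|\phi\|^2,\qquad\Phi_F(x):=\phi(x,F(x)),\qquad\Psi_F(x):=\psi(x,F(x)).$$

A stationary point or local minimizer of $\Psi_F$ is *spurious* if it does not solve (1.1).

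The merit function method minimizes $\Psi_F$. Smoothness allows a descent algorithm to be applied, but the algorithm only finds stationary points. The method therefore also needs a theorem excluding spurious ones. For monotone $F$ and the Fischer–Burmeister (FB) function $(x^2+y^2)^{1/2}-x-y$, this theorem was proved by Tseng [22] for semidefinite cones, by Chen and Tseng [6] for second-order cones, and by Pan, Chang and Chen [17] for all symmetric cones. The Kanzow–Kleinmichel family [13] was carried over to cones in [5, 18].

Numerical experience has motivated exponents other than 2, in particular the families

$$\phi^{\pm}_{\theta p}(x,y):=\big(\theta(|x|^p+|y|^p)+(1-\theta)|x\pm y|^p\big)^{1/p}-x-y,\qquad\theta\in(0,1],\ p>1.\tag{1.2}$$

On the nonnegative orthant, the FB theory survives this change [4, 11]. On second-order cones, Pan, Kum, Lim and Chen [19] proved smoothness of the merit function for $\theta=1$ and $1<p<4$. Hu, Huang and Lu [12] introduced $\phi^+_{\theta p}$, proved smoothness for $1<p<2$, and applied steepest descent. They left open whether $\phi^-_{\theta p}$ extends to second-order cones. On general symmetric cones, Kum and Lim [15] asked about the C-function property for $\theta=1$, and Zhang and Gao [23] treated integer $p$. To our knowledge, whether monotonicity excludes spurious stationary points for $p\ne2$ has not been decided on any nonpolyhedral cone.

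We treat these functions together. Fix $p>1$ and linearly independent $a,b\in\mathbb R^m$ with $\|a\|_p=\|b\|_p=1$, discarding indices with $a_i=b_i=0$. Put

$$S(x,y):=\sum_{i=1}^m|a_ix+b_iy|^p,\qquad T:=S^{1/p},\qquad\phi(x,y):=T(x,y)-x-y.\tag{1.3}$$

Separating the terms with $a_i=0$ gives

$$S(x,y)=\theta|y|^p+\sum_iw_i|x+c_iy|^p,\qquad w_i>0,\quad\sum_iw_i=1,\quad\theta+\sum_iw_i|c_i|^p=1,\tag{1.4}$$

with $\theta\ge0$. Set

$$\bar c:=\sum_iw_ic_i,\qquad\kappa:=1-\bar c,\qquad\sigma:=\sum_iw_i(c_i-\bar c)^2 .$$

Linear independence means $\theta+\sigma>0$. Jensen's inequality then gives $\kappa>0$.

**Remark 1.2.** Both families (1.2) have the form (1.4), with the same $\theta$ and with $\sigma=\theta(1-\theta)$. For $p=2$, (1.3) is exactly the Kanzow–Kleinmichel family.

We first prove that (1.3) is always a C-function (Theorem 3.2). The main result, Theorem 4.1, assumes $\theta>0$ when $p<2$, and so covers all of (1.2). It says the following.

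- If $\mathcal K$ has an irreducible factor of rank at least three, then monotonicity excludes spurious stationary points exactly when $p=2$.
- On every nonpolyhedral symmetric cone, spurious local minimizers occur for $p<3/2$ and for $p>1+\sqrt3$. If $\sigma>0$, they occur for all $p>5/2$. The exponent $1.25$ tested in [12] lies in the first range.
- On every nonpolyhedral symmetric cone, strong monotonicity guarantees a nonsingular Jacobian of $\Phi_F$ at the points where $S\succ0$ exactly when $p=2$.

The counterexamples come from strongly convex programs and lie at points where $\phi$ is continuously differentiable.

Section 2 collects background. Section 3 treats the C-function property, and Section 4 proves the main theorem. Section 5 gives a numerical example, and Section 6 states what remains open.

## 2 Preliminaries

We refer to [8] for Jordan algebras and to [2] for matrix analysis. The unit of $V$ is $e$, and the inner product is associative. We write $\mathcal L_xy:=x\circ y$ and $\mathcal P_x:=2\mathcal L_x^2-\mathcal L_{x^2}$. The real symmetric matrices $\mathcal S^n$ carry the trace inner product. Three standard facts will be used.

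**(J1)** The unital subalgebra generated by two elements is special (the Shirshov–Cohn theorem [10]). Hence it is an orthogonal sum of simple ideals, each isomorphic to a unital Jordan subalgebra of some $\mathcal S^n$. On each ideal the inner product is a positive multiple of the trace product.

**(J2)** If $V$ has a simple ideal of rank at least $n$, then it has a subalgebra isomorphic to $\mathcal S^n$. The cone $\mathcal K$ is nonpolyhedral exactly when $V$ has a simple ideal of rank at least two.

**(J3)** Let $g(\lambda):=|\lambda|^p$. The map $x\mapsto|x|^p$ is $C^1$. Its derivative $D_x$ is self-adjoint, and is positive definite if $x\succ0$ [20]. In an eigenbasis of $x\in\mathcal S^n$, it multiplies the $(j,k)$ entry by the divided difference $g[\lambda_j,\lambda_k]$.

Call $(x,y)$ *regular* if $S(x,y)\succ0$. Near such a pair $\phi$ is $C^1$. For fixed $v\in V$, the function $\phi_v:=\langle v,\phi\rangle$ satisfies

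$$\nabla_x\phi_v=\sum_ia_iD_{a_ix+b_iy}D_T^{-1}v-v,\qquad\nabla_y\phi_v=\sum_ib_iD_{a_ix+b_iy}D_T^{-1}v-v.\tag{2.1}$$

The choice $v=\phi(x,y)$ gives the gradients of $\psi$.

For scalars, put $N(s,t):=\|sa+tb\|_p$ and $\varphi(s,t):=N(s,t)-s-t$. By strict convexity of the $p$-norm, $\varphi<0$ when $s,t>0$, and $\varphi>0$ when $\min(s,t)<0$. On the two nonnegative half-axes, $\varphi=0$.

**Lemma 2.1.** *For $r\ge1$, positive semidefinite matrices $B_i$ and a vector $v$,*

$$\sum_i\langle v,B_i^{1/r}v\rangle^r\le\Big\langle v,\Big(\sum_iB_i\Big)^{1/r}v\Big\rangle^r .$$

*Proof.* We may assume $B_i\succ0$ and $v\ne0$. Let $m_i$ be the terms on the left and $\bar m$ their sum. Operator concavity of $t^{1/r}$ gives

$$\Big\langle v,\Big(\sum_iB_i/\bar m\Big)^{1/r}v\Big\rangle\ge\sum_i\frac{m_i}{\bar m}\big\langle v,(B_i/m_i)^{1/r}v\big\rangle=1.\qquad\square$$

**Lemma 2.2.** *Let $\ell>0$, and let $(\|\beta\|+\|C\|)/\ell$ be small, where $C$ is symmetric. Then*

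$$\begin{pmatrix}\ell&\beta^T\\\beta&C\end{pmatrix}=U\begin{pmatrix}\ell'&0\\0&C'\end{pmatrix}U^T,\qquad U=\exp\begin{pmatrix}0&-u^T\\u&0\end{pmatrix},$$

*where $u=\beta/\ell+O\big(\|\beta\|(\|\beta\|+\|C\|)/\ell^2\big)$ and $|\ell'-\ell|+\|C'-C\|=O(\|\beta\|^2/\ell)$.*

*Proof.* Scale to $\ell=1$. After conjugation by $U$, the off-diagonal block is $\beta-u$ plus higher-order terms. The implicit function theorem gives an analytic solution $u(\beta,C)$. By symmetry, $u$ is odd in $\beta$, while $\ell'$ and $C'$ are even. The estimates follow. $\square$

## 3 Complementarity Function

We begin with a matrix inequality.

**Lemma 3.1.** *If $1<p\le2$ and $A_i,A_i'\in\mathcal S^n$, then*

$$\Big\|\Big(\sum_i|A_i|^p\Big)^{1/p}-\Big(\sum_i|A_i'|^p\Big)^{1/p}\Big\|\le\Big(\sum_i\|A_i-A_i'\|^p\Big)^{1/p}.$$

*Proof.* Let $q:=p/(p-1)\ge2$, and consider the Stolarsky mean

$$\mu(s,t):=\Big(\int_0^1(\omega s+(1-\omega)t)^{-1/q}\,d\omega\Big)^{-q}.$$

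The function $\mu(\cdot,1)$ is operator monotone (cf. [16]). Indeed, for $\operatorname{Im}s>0$ and $t=1$ the integral has argument in $(-\pi/q,0)$, so Löwner's theorem applies. Thus $\mu$ defines an operator mean, and operator means are monotone and superadditive [14].

For $B\succeq0$, let $\mathcal M(B)$ be this mean of left and right multiplication by $B$ on $\mathbb R^{n\times n}$. Evaluating the integral shows that $D_{B^{1/p}}=p\,\mathcal M(B)^{1/q}$ on $\mathcal S^n$.

Put $R:=(\delta I+\sum_i|A_i|^p)^{1/p}$ with $\delta>0$. We have $|g[\lambda,\lambda']|\le g[|\lambda|,|\lambda'|]$. Hence Lemma 2.1 with $r=q/2$, together with operator monotonicity of $t^{2/q}$, gives

$$\sum_i\|D_{A_i}u\|^q\le p^q\sum_i\big\langle u,\mathcal M(|A_i|^p)^{2/q}u\big\rangle^{q/2}\le p^q\big\langle u,\mathcal M(R^p)^{2/q}u\big\rangle^{q/2}=\|D_Ru\|^q$$

for all $u\in\mathcal S^n$. The derivative of $R$ in the direction $(H_i)$ is $\dot R=D_R^{-1}\sum_iD_{A_i}H_i$. With $u=D_R^{-1}\dot R$, Hölder's inequality yields

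$$\|\dot R\|^2=\sum_i\langle D_{A_i}u,H_i\rangle\le\|\dot R\|\Big(\sum_i\|H_i\|^p\Big)^{1/p}.$$

Integrate along a segment and let $\delta\to0$. $\square$

Let $r(x,y):=x-(x-y)_+$ be the natural residual, and let $\nu:=\|a+b\|_p<2$. For the FB function, growth estimates of the following kind are due to Tseng [21] and, on symmetric cones, to Bi, Pan and Chen [3].

**Theorem 3.2.** *For every $p>1$ and every $V$, the function (1.3) is a C-function. If $p\le2$, then*

$$(2-\nu)\|r(x,y)\|\le\|\phi(x,y)\|\le(2+\nu)\|r(x,y)\|,\tag{3.1}$$

*and both constants are attained.*

*Proof.* A complementary pair has a common Jordan frame [9], so $\phi$ vanishes on it. By (J1), the converse and (3.1) need only be proved in $\mathcal S^n$. We separate two ranges of $p$.

**Part I** Let $p\le2$ and $r=r(x,y)$. The pair $(x-r,y-r)$ is complementary, so

$$\phi(x,y)+2r=T(x,y)-T(x-r,y-r).$$

By Lemma 3.1, the right side has norm at most $\nu\|r\|$. This proves (3.1), and hence the C-function property. The constants are attained at $x=y=\pm e$.

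**Part II** Let $p>2$ and $\phi(x,y)=0$. Put $z:=x+y=T\succeq0$ and $A_i:=a_ix+b_iy$. A vector in $\ker z$ is annihilated by every $A_i$, hence by $x$ and $y$. We may therefore assume $z\succ0$.

For any vector $v$, we have $|v^TA_iv|\le v^T|A_i|v$. Lemma 2.1 then gives

$$N(v^Txv,\,v^Tyv)\le v^Txv+v^Tyv .$$

Hence $x,y\succeq0$, and $h:=z^{-1/2}xz^{-1/2}$ has spectrum in $[0,1]$.

Let $k_i:=a_ih+b_i(I-h)$. Then $A_i=z^{1/2}k_iz^{1/2}$ is similar to $k_iz$. Thus $k_iz$ is orthogonally similar to a real triangular matrix $R$ whose diagonal entries are the eigenvalues of $A_i$. Therefore

$$\operatorname{tr}|A_i|^p\le\sum_j(R^TR)_{jj}^{p/2}\le\operatorname{tr}(zk_i^2z)^{p/2}\le\operatorname{tr}(z^p|k_i|^p).\tag{3.2}$$

The first step is an equality only if $R$ is diagonal, in which case $k_iz$ is symmetric. The second step is convexity of $t^{p/2}$. The third is the Araki–Lieb–Thirring inequality [1]: $\operatorname{tr}(BAB)^s\le\operatorname{tr}(B^sA^sB^s)$ for $A,B\succeq0$ and $s\ge1$.

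Summing (3.2) over $i$ gives

$$\operatorname{tr}z^p\le\operatorname{tr}\big(z^pN(h,I-h)^p\big)\le\operatorname{tr}z^p .$$

Since $N(s,1-s)<1$ for $0<s<1$, the matrix $h$ is a projection. Equality also holds in (3.2), so each $k_i$ commutes with $z$. As $a\ne b$, so does $h$. Hence $xy=z^2h(I-h)=0$. $\square$

## 4 Stationary Points of the Merit Function $\Psi_F$

Consider the following properties of $\phi$ on $V$.

- **(S)** For every monotone $C^1$ map $F$, the function $\Psi_F$ has no spurious stationary point.
- **(Q)** The same holds whenever $F$ is the gradient of a strongly convex quadratic function.
- **(M)** $\Psi_F$ has no spurious strict local minimizer whenever $F$ is Lipschitz continuous and is the gradient of a strongly convex $C^\infty$ function.
- **(N)** For every strongly monotone $C^1$ map $F$, the Jacobian $\Phi_F'(x)$ is nonsingular whenever $(x,F(x))$ is regular.

Put $p^*:=5/2$ if $\sigma>0$, and $p^*:=1+\sqrt3$ if $\sigma=0$.

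**Theorem 4.1.** *Let $\phi$ be given by (1.3). If $p<2$, assume $\theta>0$ in (1.4).*

*(i) If $V$ has a simple ideal of rank at least three, then each of* (S), (Q), (M) *holds if and only if $p=2$.*

*(ii) If $\mathcal K$ is nonpolyhedral and either $p<3/2$ or $p>p^*$, then* (S), (Q) *and* (M) *all fail.*

*(iii) If $\mathcal K$ is nonpolyhedral, then* (N) *holds if and only if $p=2$.*

The proof occupies this section. It depends on the sign of

$$\Gamma f:=\langle\nabla_xf,\nabla_yf\rangle$$

for $f=\psi$ and $f=\phi_v$. The case $p=2$ is essentially known [5, 17, 22], and we include a proof for completeness.

**Proposition 4.2.** *If $p=2$, then* (S), (Q), (M) *and* (N) *hold on every $V$.*

*Proof.* Put $z:=x+y$ and $d:=x-y$. Then $T^2=\alpha z^2+\beta d^2$ with $\alpha,\beta>0$ and $\alpha+\beta=1$.

Suppose first that $T\succ0$. The operator $\mathcal P_T^{-1}(\alpha\mathcal P_z+\beta\mathcal P_d)$ preserves $\mathcal K$ and fixes $e$, so its spectral radius is one. Hence $\alpha\mathcal P_z+\beta\mathcal P_d\preceq\mathcal P_T$, which is equivalent to $\alpha\mathcal L_z^2+\beta\mathcal L_d^2\preceq\mathcal L_T^2$.

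With $u:=\mathcal L_T^{-1}v$, the partial gradients of $\phi_v$ are $P,Q=\alpha\mathcal L_zu-v\pm\beta\mathcal L_du$. Therefore

$$\Gamma\phi_v\ge\|v-\alpha\mathcal L_zu\|^2-\beta\big(\|v\|^2-\alpha\|\mathcal L_zu\|^2\big)=\alpha\|\phi\circ u\|^2.\tag{4.1}$$

For $v=\phi\ne0$ we have $\langle\phi\circ u,e\rangle=\langle\mathcal L_Tu,u\rangle>0$, so $\Gamma\psi>0$.

This conclusion extends to singular $T$. The function $\psi$ is $C^1$ everywhere [18]. If $c$ is the support idempotent of $T$, then $x$ and $y$ lie in the Peirce subalgebra $V(c,1)$, where they form a regular pair. The gradients of $\psi$ have no component in $V(c,\frac12)$, by invariance under the Peirce reflection $\mathcal P_{2c-e}$. They have none in $V(c,0)$, because $\psi(x+h,y+k)=\psi(x,y)+\psi(h,k)$ for $h,k\in V(c,0)$. So they may be computed in $V(c,1)$.

At a stationary point of $\Psi_F$, the partial gradients of $\psi$ satisfy $P+F'(x)^*Q=0$. Monotonicity gives $\Gamma\psi\le0$, so $\phi=0$. This proves (S), (Q) and (M).

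For (N), let $\Phi_F'(x)^*v=0$. The same equation for the gradients of $\phi_v$, with (4.1) and strong monotonicity, gives $P=Q=0$. Then $v=\alpha\mathcal L_zu$, so $\|v\|^2\le\alpha\|v\|^2$ and $v=0$. $\square$

Conversely, a single negative value of $\Gamma$ produces counterexamples.

**Lemma 4.3.** *Let $V$ have a simple ideal of rank at least $n$. If $\Gamma\phi_v<0$ at a regular pair of $\mathcal S^n$ for some $v$, then* (N) *fails on $V$. If $\Gamma\psi<0$ at a regular pair of $\mathcal S^n$, then* (S), (Q) *and* (M) *fail on $V$.*

*Proof.* By (J2), regard $\mathcal S^n$ as a subalgebra with unit $c$. Replace the pair $(x,y)$ by $(\bar x,\bar y):=(x+e-c,\,y)$. This pair is regular in $V$ and has the same value of $\phi$. The operators in (2.1) preserve the unital subalgebra $\mathcal S^n\oplus\mathbb R(e-c)$, so the gradients $P,Q$ are unchanged. In particular, $\langle P,Q\rangle<0$.

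The BFGS formula

$$M:=I-\frac{Q\otimes Q}{\|Q\|^2}-\frac{P\otimes P}{\langle P,Q\rangle}\tag{4.2}$$

defines a positive definite self-adjoint operator with $P+MQ=0$. Put $h:=x-\bar x$ and $f(x):=\langle\bar y,h\rangle+\frac12\langle h,Mh\rangle$. In the first case, $\Phi_{\nabla f}'(\bar x)^*v=0$. In the second, $\nabla\Psi_{\nabla f}(\bar x)=0$ and $\phi(\bar x,\bar y)\ne0$.

It remains to disprove (M) in the second case. Before constructing $M$, perturb $(\bar x,\bar y)$ so that every $a_i\bar x+b_i\bar y$ is invertible, keeping $\Gamma\psi<0$. Then $\psi$ is analytic near this pair.

Choose $\chi\in C_c^\infty(V)$ equal to $C\langle Q,h\rangle\|h\|^2$ near $h=0$, and put $f_\delta(x):=f(x)+\delta^3\chi(h/\delta)$. Near $\bar x$,

$$\Psi_{\nabla f_\delta}(x)=\Psi_{\nabla f}(x)+C\big(\|Q\|^2\|h\|^2+2\langle Q,h\rangle^2\big)+O(\|h\|^3).$$

For large $C$, the point $\bar x$ is therefore stationary with positive definite Hessian. Fix such a $C$. Since $\nabla^2f_\delta=M+O(\delta)$ uniformly on $V$, the function $f_\delta$ is strongly convex with Lipschitz gradient for small $\delta$. $\square$

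We will find negative values of $\Gamma$ in scaling limits. The next lemma, which is the usual stability argument for viscosity solutions, shows that convergence of function values is enough.

**Lemma 4.4.** *Let $f_k$ and $f$ be $C^1$ on a neighbourhood of a pair $\omega_0$, with $f_k\to f$ uniformly there. If $\Gamma f(\omega_0)<0$, then for all large $k$, $\Gamma f_k<0$ somewhere in that neighbourhood.*

*Proof.* Minimize $f_k(\omega)-f(\omega)+\|\omega-\omega_0\|^2$ over a small closed ball about $\omega_0$. The minimizers $\omega_k$ tend to $\omega_0$. The first-order condition gives $\nabla f_k(\omega_k)\to\nabla f(\omega_0)$. $\square$

Call an entrywise substitution $x_{jk}\mapsto x^0_{jk}+s_{jk}x_{jk}$, $y_{jk}\mapsto y^0_{jk}+t_{jk}y_{jk}$ *balanced* if all the products $s_{jk}t_{jk}$ equal one positive number. A balanced substitution preserves the sign of $\Gamma$.

The next lemma explains the role of rank three. Sending one eigenvalue of $x$ to infinity leaves a $2\times2$ problem with an additional term under the root. Index $3\times3$ matrices by $0,1,2$, and write

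$$y=\begin{pmatrix}y_{00}&\eta^T\\\eta&Y\end{pmatrix},\qquad Y\in\mathcal S^2 .$$

Let $G(y)$ be the trailing $2\times2$ block of $|y|^p$. For $X\in\mathcal S^2$, define

$$\tilde S:=\begin{cases}\theta G(y)+\sum_iw_i|X+c_iY|^p&\text{if }p<2\text{ or }\sigma=0,\\[2pt] S(X,Y)+\sigma\eta\eta^T&\text{if }p>2\text{ and }\sigma>0,\end{cases}\tag{4.3}$$

and put $\tilde\phi:=\tilde S^{1/p}-X-Y$ and $\tilde\psi:=\frac12\|\tilde\phi\|^2$. For these functions, $\Gamma$ is taken in $(X,Y)$, with $(y_{00},\eta)$ fixed.

**Lemma 4.5.** *Let $1<p<3$ and $p\ne2$. If $\Gamma\tilde\psi<0$ at a point where $\tilde S\succ0$, then $\Gamma\psi<0$ at a regular pair of $\mathcal S^3$.*

*Proof.* Let $L\to\infty$. Put $\varepsilon:=1$ in the first case of (4.3), and $\varepsilon:=L^{1-p/2}$ in the second. Consider the balanced substitution

$$x_L=\begin{pmatrix}L+x_{00}&\zeta^T/\varepsilon\\\zeta/\varepsilon&X\end{pmatrix},\qquad y_L=\begin{pmatrix}y_{00}&\varepsilon\eta^T\\\varepsilon\eta&Y\end{pmatrix}.$$

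All estimates below are uniform on bounded sets of the variables.

Apply Lemma 2.2 to $z:=x_L+\bar cy_L$. Since $p<3$, we have $\varepsilon^2L\to\infty$, and the rotation is $I+o(\varepsilon)$. After conjugating by it,

$$z=\operatorname{diag}(\ell,Z),\qquad\ell=L+O(1),\qquad Z=X+\bar cY+o(1).$$

The variables $y_{00},\eta,Y$ change by $o(1)$, and we keep their names.

Let $d_i:=c_i-\bar c$. If some $d_i\ne0$, then $\varepsilon^2L^{p-2}\le1$. By Lemma 2.2, the leading entry, off-diagonal block and trailing block of $|z+d_iy_L|^p$ are, respectively,

$$\ell^p+p\ell^{p-1}d_iy_{00}+o(L^{p-1}),$$

$$\ell^{p-1}d_i\varepsilon\eta+O(1+L^{p/2-1}),$$

$$|Z+d_iY|^p+d_i^2\varepsilon^2L^{p-2}\eta\eta^T+o(1).$$

These formulas also hold when $d_i=0$.

Sum with the weights $w_i$, use $\sum_iw_id_i=0$, and add $\theta|y_L|^p$. The three blocks of $S$ are then

$$\ell^p+o(L^{p-1}),\qquad O(1+L^{p/2-1}),\qquad\tilde S+o(1).$$

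Lemma 2.2 block-diagonalizes $S$ by a rotation $I+o(1/L)$, changing the diagonal blocks by $o(1)$. Hence $T=\operatorname{diag}(\ell,\tilde S^{1/p})+o(1)$.

Since $\phi=T-z-\kappa y_L$, it follows that

$$\psi(x_L,y_L)=\tilde\psi+\kappa^2\big(\tfrac12y_{00}^2+\varepsilon^2\|\eta\|^2\big)+o(1).$$

The limit does not depend on $x_{00}$ or $\zeta$, so its $\Gamma$ equals $\Gamma\tilde\psi$. Near the given point, the pairs $(x_L,y_L)$ are regular for large $L$. Lemma 4.4 completes the proof. $\square$

**Proposition 4.6.** *Let $1<p<2$ and $\theta>0$. Then:*

*(a) $\Gamma\phi_v<0$ at a regular pair of $\mathcal S^2$, for some $v$;*

*(b) $\Gamma\psi<0$ at a regular pair of $\mathcal S^3$;*

*(c) if $p<3/2$, then $\Gamma\psi<0$ at a regular pair of $\mathcal S^2$.*

*Proof.* We use the first line of (4.3) with $y\in\mathcal S^n$, where $n=2$ or $3$. For $n=2$, we set $Y=y$ and $G(y)=|y|^p$, so that $\tilde\phi=\phi$. The proof has four steps.

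**Step 1** We choose a base point. Let $y^0$ be invertible with $y^0_{22}=0$; it will be specified in Step 4. Obtain $\bar y$ by changing this entry to a small $\gamma>0$. Define

$$h(\xi,y):=\Big(\theta G_{22}(y)+\sum_iw_i|\xi+c_iy_{22}|^p\Big)^{1/p}-\xi-y_{22}.$$

Since $G_{22}(y^0)>0$, we have $h(\xi,y^0)>0$ for all $\xi\ge0$. On the other hand, $h(\xi,\bar y)\to-\kappa\gamma$ as $\xi\to\infty$. So $h(\cdot,\bar y)$ has a positive zero $\bar\xi$, and $\bar\xi\to\infty$ as $\gamma\to0$. In particular, all $\bar\xi+c_i\gamma$ are positive for small $\gamma$.

At $(\bar\xi,\bar y)$, concavity of $t^{p-1}$ gives

$$\partial_\xi h=\sum_iw_i\Big(\frac{\bar\xi+c_i\gamma}{\bar\xi+\gamma}\Big)^{p-1}-1\le\Big(\frac{\bar\xi+\bar c\gamma}{\bar\xi+\gamma}\Big)^{p-1}-1<0 .$$

Also, $\partial_{y_{22}}h(\bar\xi,\bar y)\to-\kappa$ as $\gamma\to0$. Fix $\gamma$ so small that $\bar y$ is invertible and

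$$A:=-\partial_\xi h(\bar\xi,\bar y)>0,\qquad B:=-\partial_{y_{22}}h(\bar\xi,\bar y)>0 .$$

**Step 2** Put $X=\operatorname{diag}(L,\xi)$ and $\epsilon:=L^{1-p}$, and let $L\to\infty$. Note that $1/L=o(\epsilon)$. We claim that

$$\begin{aligned}\tilde\phi_{11}&=-\kappa y_{11}+\epsilon\theta G_{11}/p+O(1/L),\\\tilde\phi_{12}&=-\kappa y_{12}+\epsilon\theta G_{12}+O(1/L),\\\tilde\phi_{22}&=h+o(1),\end{aligned}\tag{4.4}$$

where the errors are measured in the $C^1$ norm in $(\xi,y)$ near $(\bar\xi,\bar y)$.

A symmetric $2\times2$ matrix $W$ with dominant entry $W_{11}$ has eigenvalues $\lambda_+=W_{11}+d$ and $\lambda_-=W_{22}-d$. Here $d$ is the small root of $d(W_{11}-W_{22}+d)=W_{12}^2$. For a scalar function $f$,

$$f(W)=\operatorname{diag}\big(f(\lambda_+),f(\lambda_-)\big)+f[\lambda_+,\lambda_-]\begin{pmatrix}-d&W_{12}\\W_{12}&d\end{pmatrix}.\tag{4.5}$$

For $W=X+c_iY$, we have $d=O(1/L)$ and $g[\lambda_+,\lambda_-]=L^{p-1}(1+O(1/L))$. Thus, up to errors $O(L^{p-2})$,

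$$\tilde S_{11}=L^p+pL^{p-1}\bar cy_{11}+\theta G_{11},\qquad\tilde S_{12}=L^{p-1}\bar cy_{12}+\theta G_{12},\qquad\tilde S_{22}=(h+\xi+y_{22})^p .$$

Now apply (4.5) to $W=\tilde S$ and $f(t)=t^{1/p}$. This time $d=O(L^{p-2})$ and $f[\lambda_+,\lambda_-]=\epsilon(1+O(1/L))$. This shows that $\tilde S\succ0$ and gives (4.4) for function values.

The eigenvalues of $\bar y$, the numbers $\bar\xi+c_i\gamma$ and the number $\bar\xi+\gamma$ are all nonzero. So these expressions extend holomorphically, with the same bounds, to a complex neighbourhood of $(\bar\xi,\bar y)$ independent of $L$. Cauchy's estimates give the $C^1$ bounds.

**Step 3** Take $y=\bar y$ and $\xi=\xi_L\to\bar\xi$. Let $v=v_L\in\mathcal S^2$ satisfy $v_{11}\to\bar v_{11}$, $v_{12}\to\bar v_{12}$ and $v_{22}=O(\epsilon)$. Put

$$H:=\theta\,\partial_{y_{22}}\big(\bar v_{11}G_{11}/p+2\bar v_{12}G_{12}\big)(\bar y).$$

Let $P\in\mathcal S^2$ and $Q\in\mathcal S^n$ be the gradients of $\tilde\phi_v:=\langle v,\tilde\phi\rangle$ in $X$ and $y$, with $v$ held fixed. By (4.4),

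$$P_{22}=-Av_{22}+o(\epsilon),\qquad Q_{22}=-Bv_{22}+\epsilon H+o(\epsilon),$$

$$Q_{11}=-\kappa v_{11}+O(\epsilon),\qquad Q_{12}=-\kappa v_{12}+O(\epsilon).$$

When $n=3$, the entries $Q_{0j}$ are $O(\epsilon)$.

The remaining entries of $P$ are controlled by symmetries. Since $\tilde\phi$ is positively homogeneous of degree one in $(X,y)$, Euler's identity gives

$$LP_{11}=\tilde\phi_v-\xi P_{22}-\langle y,Q\rangle=O(\epsilon).$$

Next, let $J$ generate the rotations of the coordinates $1,2$. Equivariance of $\tilde\phi$ gives

$$\langle P,[J,X]\rangle+\langle Q,[J,y]\rangle=\langle v,[J,\tilde\phi]\rangle,$$

so $(L-\xi)P_{12}=O(1)$.

We have $\Gamma\tilde\phi_v=P_{11}Q_{11}+2P_{12}Q_{12}+P_{22}Q_{22}$. Therefore, if $v_{22}=\epsilon H/(2B)$,

$$\Gamma\tilde\phi_v=-\frac{AH^2}{4B}\,\epsilon^2+o(\epsilon^2)+O(|v_{12}|/L).\tag{4.6}$$

This applies in particular to $v=\tilde\phi$, for which $\Gamma\tilde\phi_v=\Gamma\tilde\psi$. In that case $\bar v_{11}=-\kappa y^0_{11}$ and $\bar v_{12}=-\kappa y^0_{12}$. The required value of $v_{22}=\tilde\phi_{22}$ is attained at some $\xi_L\to\bar\xi$, by (4.4), the inequality $A>0$ and the intermediate value theorem.

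**Step 4** It remains to make $H\ne0$ and $v_{12}/L=o(\epsilon^2)$. By continuity, it suffices to check that $H\ne0$ with $y^0$ in place of $\bar y$, and then take $\gamma$ small. Extending $g$ holomorphically near the eigenvalues of $y$, we have

$$\partial_{y_{22}}G_{11}=\frac1{2\pi i}\oint g(\lambda)\big((\lambda I-y)^{-1}\big)_{12}^2\,d\lambda .\tag{4.7}$$

For (a), take $n=2$, $v_{11}=1$, $v_{12}=0$ and $y^0=\begin{pmatrix}1&s\\s&0\end{pmatrix}$. Then (4.7) equals

$$s^2\,\frac{g'(\lambda_+)+g'(\lambda_-)-2g[\lambda_+,\lambda_-]}{(\lambda_+-\lambda_-)^2}=s^2\big(p-2+o(1)\big)\qquad(s\to0).$$

So $H\ne0$ for a small fixed $s\ne0$, and (4.6) is negative for large $L$.

For (b), take $n=3$, $v=\tilde\phi$ and

$$y^0=\begin{pmatrix}0&s&1\\s&2&0\\1&0&0\end{pmatrix}.$$

Here $\bar v_{11}=-2\kappa$. Since $y^0_{12}=0$, we have $v_{12}=O(\epsilon)$, so $v_{12}/L=o(\epsilon^2)$. The resolvent entry in (4.7) is $s/\det(\lambda I-y^0)$. Thus, as $s\to0$, (4.7) divided by $s^2$ tends to

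$$g[-1,-1,1,1,2,2]=4\,\hat g[1,1,4,4],\qquad\hat g(t):=t^{p/2}.$$

This is positive because $\hat g'''>0$. Hence $\Gamma\tilde\psi<0$ for a small fixed $s\ne0$ and large $L$, and Lemma 4.5 applies.

For (c), take $n=2$, $v=\tilde\phi$ and $y^0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Then $\bar v_{11}=0$ and $\bar v_{12}=-\kappa$. From $G_{12}=y_{12}\,g[\lambda_+,\lambda_-]$ we get $\partial_{y_{22}}G_{12}(y^0)=p/2$, so $H\ne0$. Finally, $1/L=o(\epsilon^2)$ because $p<3/2$. Hence (4.6) is negative for large $L$. $\square$

For $p>2$ the mechanism is different. A small angle $\delta$ between two nearly rank-one matrices creates an eigenvalue of $T$ of the larger order $\delta^{2/p}$.

**Proposition 4.7.** *Let $p>2$. Then:*

*(a) $\Gamma\phi_v<0$ at a regular pair of $\mathcal S^2$, for some $v$;*

*(b) if $p<3$, then $\Gamma\psi<0$ at a regular pair of $\mathcal S^3$;*

*(c) if $p>p^*$, then $\Gamma\psi<0$ at a regular pair of $\mathcal S^2$.*

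*Proof.* Let $\Pi(\alpha)$ be the orthogonal projection onto the line through $(\cos\alpha,\sin\alpha)$, and let $E:=\Pi(0)$. The Cauchy–Binet formula gives

$$\det\sum_im_i\Pi(\alpha_i)=\sum_{i<j}m_im_j\sin^2(\alpha_i-\alpha_j).\tag{4.8}$$

We divide the proof into two parts. All estimates are locally uniform in the rescaled variables.

**Part I** We prove (a) and (b). Fix $t>0$ such that every $\lambda_i:=a_i+b_it$ is nonzero. For $\rho\ge0$, put

$$\phi^\rho(X,Y):=\big(S(X,Y)+\rho E\big)^{1/p}-X-Y .$$

Substitute $X=E+\delta X'$ and $Y=tE+\delta Y'$, and let $\delta\downarrow0$. Then

$$|a_iX+b_iY|^p=\big(|\lambda_i|^p+O(\delta)\big)\Pi(\alpha_i)+O(\delta^p),\qquad\alpha_i=\delta\,\frac{a_iX'_{12}+b_iY'_{12}}{\lambda_i}+O(\delta^2).$$

By (4.8), the small eigenvalue of $S+\rho E$ is $\delta^2\Omega+o(\delta^2)$, where

$$\Omega=C_1(tX'_{12}-Y'_{12})^2+C_2\,\rho\sum_i|\lambda_i|^{p-2}(a_iX'_{12}+b_iY'_{12})^2 .$$

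Here $C_1,C_2>0$, and $\Omega$ is a positive definite form in $(X'_{12},Y'_{12})$ when $\rho>0$. Both assertions use the independence of $a$ and $b$. For every $\rho\ge0$, there is therefore a point where $\Omega>0$ and its two partial derivatives have opposite signs.

Since $\delta=o(\delta^{2/p})$,

$$\phi^\rho=\Big(\big(N(1,t)^p+\rho\big)^{1/p}-1-t\Big)E+\delta^{2/p}\Omega^{1/p}(I-E)+o(\delta^{2/p}).\tag{4.9}$$

For $\rho=0$ and $v=I-E$, this gives $\delta^{-2/p}\phi_v\to\Omega^{1/p}$. Lemma 4.4 proves (a).

Now take $\rho:=(1+t)^p-N(1,t)^p>0$. The first term of (4.9) vanishes, so $\delta^{-4/p}\|\phi^\rho\|^2\to\Omega^{2/p}$. By Lemma 4.4, $\Gamma\|\phi^\rho\|^2<0$ at some $(X,Y)$ with $S+\rho E\succ0$.

If $\sigma>0$, choose $\eta=(\sqrt{\rho/\sigma},0)^T$ in (4.3). Then $\tilde\phi=\phi^\rho$.

If $\sigma=0$, then $\theta>0$, and we choose $y_{00}=R$ and $\eta=(\sqrt{\rho/\theta}\,R^{1-p/2},0)^T$. By Lemma 2.2, $\theta G(y)\to\theta|Y|^p+\rho E$ locally uniformly as $R\to\infty$. So Lemma 4.4 applies again.

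In both cases $\Gamma\tilde\psi<0$ at a point where $\tilde S\succ0$, and Lemma 4.5 proves (b).

**Part II** We prove (c). Put $k:=2$ if $\sigma>0$, and $k:=p$ if $\sigma=0$. For $t\downarrow0$, define $\tau,\delta>0$ by

$$\tau=t^{1+k/2},\qquad\delta^2t^{k-1}=\tau^p .$$

The condition $p>p^*$ is equivalent to $(p-2)(k+2)>2(k-1)$, which says that $\delta=o(\tau)$. Use the balanced substitution

$$x=E+\delta\begin{pmatrix}t^{-k/2}X_{11}&t^{-1/2}X_{12}\\t^{-1/2}X_{12}&X_{22}\end{pmatrix},\qquad y=tE+\delta\begin{pmatrix}t^{k/2}Y_{11}&t^{1/2}Y_{12}\\t^{1/2}Y_{12}&Y_{22}\end{pmatrix}.$$

Diagonalize $x$ by a rotation through the angle $\delta t^{-1/2}(X_{12}+o(1))$. This leaves $\psi$ unchanged. Since $\delta^2/t=o(\delta t^{k/2})$, it changes the four diagonal variables by $o(1)$. It replaces $Y_{12}$ by $\Delta+o(1)$, where $\Delta:=Y_{12}-X_{12}$.

In the new basis, Lemma 2.2 gives the following information.

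- The matrix $x+c_iy$ has leading eigenvalue $x_{11}+c_iy_{11}+O(\delta^2)$, with eigenvector at angle $c_i\delta t^{1/2}(\Delta+o(1))$.
- The matrix $y$ has leading eigenvalue $y_{11}+O(\delta^2)$, with eigenvector at angle $\delta t^{-1/2}(\Delta+o(1))$.
- The other eigenvalues are $O(\delta)$, and contribute $o(\tau^p)$ to $S$.

When $\sigma=0$, all the matrices $x+c_iy$ coincide. In either case, (4.8) shows that the small eigenvalue of $S$ is

$$\delta^2(\sigma t+\theta t^{p-1})\big(\Delta^2+o(1)\big)+o(\tau^p)=\tau^p\big(C\Delta^2+o(1)\big),$$

where $C=\sigma$ if $\sigma>0$ and $C=\theta$ otherwise. By taking the trace, the large eigenvalue is $N(x_{11},y_{11})^p+O(\delta^2)$. Also $S_{12}=O(\delta)$. Consequently,

$$\phi_{11}=\varphi(x_{11},y_{11})+O(\delta^2),\qquad\phi_{12}=O(\delta),\qquad\phi_{22}=\tau(C\Delta^2)^{1/p}+o(\tau).$$

By (1.4), $N(1,u)=1+\bar cu+R(u)$, where $R(0)=0$ and $R'(u)=O(|u|^{k-1})$. Homogeneity gives $\partial_1\varphi(s,su)=R(u)-uR'(u)=O(|u|^k)$. Hence

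$$\varphi(x_{11},y_{11})=\varphi(1,t)+O(\delta t^{k/2}).$$

Since $\varphi(1,t)=O(t)$, we obtain $\phi_{11}^2=\varphi(1,t)^2+o(\tau^2)$. Therefore

$$\tau^{-2}\big(2\psi(x,y)-\varphi(1,t)^2\big)\longrightarrow C^{2/p}\,|Y_{12}-X_{12}|^{4/p}.$$

Near any point with $Y_{12}\ne X_{12}$, the limit has negative $\Gamma$, and the pairs $(x,y)$ are regular for small $t$. Lemma 4.4 proves (c). $\square$

*Proof of Theorem 4.1.* Proposition 4.2 covers $p=2$. For $p\ne2$ we apply Lemma 4.3. Parts (a) of Propositions 4.6 and 4.7 give (iii), and parts (c) give (ii). Parts (b) give (i) for $p<3$. Since $p^*<3$, the case $p\ge3$ of (i) follows from (ii). $\square$

**Remark 4.8.** For strongly monotone Lipschitz $F$, the norm of the natural residual is comparable to the distance from the unique solution [7]. By (3.1), $\Psi_F$ is then coercive and comparable to the squared distance whenever $p\le2$. Thus the spurious minimizers for $p<2$ occur even though a global error bound holds.

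## 5 A Numerical Example

The following rounded computation illustrates Lemma 4.3. It is not used in the proofs.

**Example 5.1.** Take $\phi=(|x|^5+|y|^5)^{1/5}-x-y$ on $\mathcal S^2$, whose cone is the three-dimensional second-order cone. Let $\bar x=\Pi(\alpha)$ and $\bar y=\Pi(-\alpha)$, where $2\sin^2\alpha=10^{-5}$ and $\alpha>0$ is small. Then

$$S=\bar x+\bar y=\operatorname{diag}(1.99999,\ 0.00001),\qquad\phi\approx\operatorname{diag}(-0.8513,\ 0.1000),$$

and $u:=D_T^{-1}\phi\approx\operatorname{diag}(-0.0978,\ 199.98)$. For a rank-one projection $x$, we have $D_xu=xu+ux+3\langle x,u\rangle x$. So (2.1) gives

$$P\approx\begin{pmatrix}0.365&0.446\\0.446&-0.098\end{pmatrix},\qquad Q\approx\begin{pmatrix}0.365&-0.446\\-0.446&-0.098\end{pmatrix},\qquad\langle P,Q\rangle\approx-0.255 .$$

With $M$ from (4.2), the map $F(x)=\bar y+M(x-\bar x)$ is the gradient of a strongly convex quadratic function. The point $\bar x$ is stationary for $\Psi_F$, although $\Psi_F(\bar x)\approx0.367$.

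## 6 Conclusions

Every function (1.3) is a C-function on every symmetric cone. However, for the families (1.2) with $p\ne2$, the guarantees behind the FB algorithms do not carry over from the orthant. Nonsingularity of the Jacobian is lost on every nonpolyhedral symmetric cone. The stationary point theorem is lost as soon as an irreducible factor has rank three.

Three questions are not settled here.

1. On products of second-order cones, we have not decided (S) for $3/2\le p\le p^*$ with $p\ne2$, and we do not claim that these endpoints are sharp.
2. For $p<2$, our counterexamples need a summand $|y|^p$ or, by symmetry, $|x|^p$. Functions (1.3) with neither summand may behave differently.
3. Our spurious stationary points come from quadratic programs, but our spurious local minimizers use a small nonquadratic perturbation. We do not know whether that perturbation can always be avoided.
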